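# Quantile regression when the design is arbitrary

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear model with $d$ coefficients, the least squares fit has mean squared error at most $\sigma^2d/n$ for every design. We determine the corresponding worst-case order for quantile regression, for a class of error laws containing all log-concave ones. It is $d\log d/n$ for the median with symmetric errors, and $d^2/n$ in every other case. Rounding the corner of the absolute value at scale $\delta$ changes the first order to $(d/n)\log(2+\min(d,1/\delta))$. We also find the exact worst-case rates of unpenalized spline estimators with functional covariates. They miss Stone's rate by a power of $n$, and a penalty restores it.

**Key words.** Conditional quantiles, least absolute deviations, Huber's estimator, arbitrary design, functional data, splines.

## 1 Introduction

When the covariates of a regression are curves, the statistician has little control over the design matrix. Its entries are inner products of the curves with a growing number of basis functions, and it may be nearly singular or contain highly influential rows. The fitted values of least squares are unaffected: their mean squared error depends on the design only through its rank.

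Much less is known for the quantile estimator of Koenker and Bassett (1978), which uses the loss
$$l_\alpha(t)=|t|+(2\alpha-1)t,\qquad 0<\alpha<1 .$$
Cardot, Crambes and Sarda (2005) extended it to functional covariates by means of splines. Having no lower bound for the eigenvalues of the design, they added a penalty, which they regarded as essential for convergence. They obtained the rate $n^{-2p/(4p+1)}$ for a coefficient of smoothness $p$, and pointed out the gap with the rate $n^{-2p/(2p+1)}$ of Stone (1982). Their work raises a basic question: how large can the error of quantile regression be when nothing is assumed about the design?

The theory of M-estimation in growing dimension, initiated by Huber (1973), does not answer it. Yohai and Maronna (1979) obtain the order $d/n$ when $d$ times the largest leverage tends to zero. Portnoy (1984) obtains it when $d\log d/n\to0$, under regularity conditions on the rows. Mammen (1989), Lei, Bickel and El Karoui (2018) and d'Orsi, Novikov and Steurer (2021) also restrict the design. Madrid Padilla and Chatterjee (2022) avoid such restrictions by charging large errors linearly, whereas large errors are precisely what decides the squared risk.

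We give matching upper and lower bounds for this risk, valid for all $d\le n$. The main case is the median with symmetric errors. A large fitting error creates a large residual. Subtracting that residual from the data lowers the criterion considerably, although it takes little information to describe. Symmetry and convexity limit such gains, and a telescoping argument shows that residuals of all sizes must share a single budget of order $d$. The cost of locating the residuals produces one logarithm, and an explicit design shows that this logarithm is necessary.

Section 2 defines the estimators and section 3 states the results. They are discussed in section 4 and proved in section 5.

## 2 Construction of the estimators

We observe
$$Y_i=\langle\Psi,X_i\rangle+\epsilon_i,\qquad i=1,\dots,n,$$
where the errors have $\alpha$-quantile zero and $X_1,\dots,X_n$ are deterministic elements of $L^2([0,1])$. Let $\mathbb S_k$ be the space of splines of fixed degree $q$ on $k$ equal subintervals. It has dimension $d=k+q$ and a basis $B_1,\dots,B_d$.

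For $\delta\in[0,1]$, let $\lambda$ be the uniform probability on $[-\delta,\delta]$, and put
$$l(t)=\int l_\alpha(t-\xi)\,\lambda(d\xi).$$
Thus $l=l_\alpha$ when $\delta=0$. When $\alpha=1/2$ and $\delta>0$, $l$ is Huber's loss: it equals $(t^2+\delta^2)/(2\delta)$ on $[-\delta,\delta]$ and $|t|$ elsewhere. For $\rho\ge0$, the estimator $\widehat\Psi$ is any measurable solution of
$$\min_{\psi\in\mathbb S_k}\Big\{\frac1n\sum_{i=1}^n l(Y_i-\langle\psi,X_i\rangle)+\rho\|\psi\|^2\Big\}.\tag{1}$$

If $\rho=0$ and $\Psi$ is a spline, this is the ordinary linear model $Y=\mathbf A\theta+\epsilon$ with $\mathbf A_{ij}=\langle B_j,X_i\rangle$, and $\widehat\theta$ minimizes $\sum_il(Y_i-(\mathbf A\theta)_i)$. Every $n\times d$ matrix arises in this way, up to a scalar factor, from curves in any given ball centered at zero. We therefore consider
$$\mathcal R(n,d)=\sup_{\mathbf A\in\mathbb R^{n\times d},\ \theta\in\mathbb R^d}\ \frac1n\,\mathbb E\,|\mathbf A(\widehat\theta-\theta)|^2,$$
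where $|\cdot|$ is the Euclidean norm.

## 3 Convergence results

We use the following hypotheses. The first two concern only the functional model.

(H.1) $\|X_i\|\le C_0$ for all $i$.

(H.2) The derivatives of $\Psi$ of orders $0,\dots,p'$ are bounded by $C_1$, and the last one is Hölder with exponent $\nu\in(0,1]$ and constant $C_1$. We put $p=p'+\nu$ and assume $1\le p\le q$.

(H.3) The errors are i.i.d. with distribution function $F$ and density $f$. We have $F(0)=\alpha$ and, for some $K\ge1$,
$$K^{-1}\min(F,1-F)\le f\le K\quad\text{a.e.}$$

We are in the *symmetric case* if $\alpha=1/2$ and $\epsilon_1$ has the same law as $-\epsilon_1$. Any $\delta\in[0,1]$ is then allowed. Otherwise we are in the *asymmetric case*, and we take $\delta=0$. With $1/0=\infty$, define
$$\varphi(d)=\begin{cases}d\log\big(2+\min(d,1/\delta)\big)&\text{in the symmetric case,}\\ d^2&\text{in the asymmetric case.}\end{cases}$$
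Constants, including those implicit in $\asymp$, may depend on $\alpha$, $F$, $K$ and the constants of (H.1) and (H.2). They do not depend on $n$, $d$, $k$, $\delta$, or the choice of minimizer.

**Theorem 1.** *Under (H.3), for all $1\le d\le n$,*
$$\mathcal R(n,d)\asymp\frac{\varphi(d)}n .$$

For the functional model, let $\mathcal F(n,k,\rho)$ be the supremum of
$$\mathbb E\,\frac1n\sum_{i=1}^n\langle\widehat\Psi-\Psi,X_i\rangle^2$$
over all curves and coefficients satisfying (H.1) and (H.2).

**Theorem 2.** *Assume (H.3) and $k+q\le n$.*

*(i) Without penalty,*
$$\mathcal F(n,k,0)\asymp\frac{\varphi(k)}n+\frac n{k^{4p}} .$$

*(ii) If $k\asymp n^{1/(2p+1)}$, then $\mathcal F(n,k,k/n)\le Cn^{-2p/(2p+1)}$.*

## 4 Some comments

(i) Theorem 1 gives necessary and sufficient conditions for mean square consistency, uniformly in the design. Under symmetric errors, the condition is $d/n\to0$ for Huber's estimator with a fixed threshold, and $d\log(2d)/n\to0$ for least absolute deviations. For any other quantile, or any asymmetric error law, it is $d^2/n\to0$.

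Under Gaussian errors, least absolute deviations has asymptotic efficiency $2/\pi$ for regular designs (Bassett and Koenker, 1978). Its worst-case efficiency is of order $1/\log d$. The same loss relative to least squares occurs under Laplace errors, for which it is the maximum likelihood estimator.

(ii) Small eigenvalues are not the cause of these losses, since the unpenalized fit depends only on the column space of $\mathbf A$. Our examples for theorem 1 use at most $d$ rows. If $n\ge2d$, we can give each unused column a row of its own and change basis, so that $\mathbf A^\top\mathbf A/n$ is the identity.

(iii) Theorem 2 measures what the penalty achieves. For $\delta=0$ and the best choice of $k$, the unpenalized rates are
$$n^{-\frac{4p-1}{4p+1}}(\log n)^{\frac{4p}{4p+1}}\quad\text{(symmetric case)},\qquad n^{-\frac{2p-1}{2p+1}}\quad\text{(asymmetric case)}.$$
Both are polynomially slower than Stone's rate, which unpenalized least squares attains for every design when the errors are centered. We penalize the norm of $\psi$ in (1), whereas Cardot *et al.* (2005) penalize a derivative. The example of section 5.4 uses only a constant spline, so the term $nk^{-4p}$ survives any penalty on derivatives alone.

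Stone's rate serves here as a benchmark. For rates that exploit the covariance of the curves, see Crambes, Kneip and Sarda (2009) and Kato (2012).

(iv) Iteratively reweighted least squares is often run with weights $1/\max(|r_i|,\delta)$, where the $r_i$ are the residuals. Its fixed points minimize Huber's criterion. Theorem 1 thus gives the effect of this numerical safeguard on the worst-case risk.

(v) Hypothesis (H.3) covers log-concave densities and finite Gaussian mixtures. The proofs of the upper bounds apply unchanged to independent errors with different laws and a common $K$. The hypothesis forces exponential tails, and we do not treat heavier ones. Our risks are evaluated at the observed covariates, and the constants produced by the proofs are large.

(vi) Several tools are borrowed. Lemma 1 is a bound of the kind studied by Madrid Padilla and Chatterjee (2022). The use of midpoints and symmetry is inspired by Maurey (1991), and the coupling by Talagrand (1996). Decoupling by information and Gaussian perturbation is standard (Catoni, 2007; Russo and Zou, 2016). The design for the asymmetric case adapts Huber's (1973) example of accumulating bias.

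## 5 Proof of theorems 1 and 2

The positive constants $c,C$ may change from line to line. Let $H(t)=t^2$ for $|t|\le1$ and $H(t)=2|t|-1$ otherwise. For a vector $w$, write $H(w)=\sum_iH(w_i)$. The function $H$ is even and convex, and $H(at)\le a^2H(t)$ for $a\ge1$.

All upper bounds are proved in the following setting. Let $V\subset\mathbb R^n$ be a subspace of dimension at most $d\le n$. Let $b$ be a deterministic vector with $|b|_\infty\le\beta$, and put
$$y=\epsilon+b,\qquad \mathcal L(w)=\sum_{i=1}^n\{l(y_i-w_i)-l(y_i)\},\qquad D=d+n\beta^2 .$$
Let $h=h(\epsilon)$ be a measurable minimizer of $\mathcal L$ on $V$. The theorems follow from four lemmas, proved in sections 5.1 to 5.4.

**Lemma 1.** *There is a random variable $\zeta\ge0$ with $\mathbb E\exp(c\zeta)\le\exp(CD)$ such that $H(w)\le C\mathcal L(w)+\zeta$ for all $w\in V$.*

**Lemma 2.** *In the symmetric case, $\mathbb E|h|^2\le C\{\varphi(d)+n^2\beta^4+d^2\beta\}$.*

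**Lemma 3.** *There is an $n\times d$ design for which, with $\theta=0$, $\mathbb E|\mathbf A\widehat\theta|^2\ge c\varphi(d)$.*

**Lemma 4.** *If $nk^{-2p}$ exceeds a suitable constant, then $\mathcal F(n,k,0)\ge cnk^{-4p}$.*

Since $\mathcal L(h)\le0$, lemma 1 gives $H(h)\le\zeta$. Also $|h|^2\le H(h)+H(h)^2$, so that in both cases
$$\mathbb E|h|^2\le CD^2.\tag{2}$$
Take for $V$ the column space of $\mathbf A$, and $b=0$. Then (2) and lemmas 2 and 3 prove theorem 1.

For theorem 2, let $\Psi^*$ be the orthogonal projection of $\Psi$ on $\mathbb S_k$. Under (H.2), $\|\Psi-\Psi^*\|\le Ck^{-p}$ (de Boor, 1978). Put $b_i=\langle\Psi-\Psi^*,X_i\rangle$ and $\beta=Ck^{-p}$. When $\rho=0$, the vector of fitting errors is $h-b$. We have $d^2\beta\le Cd$ and $|b|^2\le1+n^2\beta^4$, so the upper bound in (i) follows from (2) and lemma 2. The lower bound follows from lemma 3, with $\Psi=0$, and lemma 4. When lemma 4 does not apply, $nk^{-4p}\le C/n$ and lemma 3 suffices.

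For (ii), put $w_i=\langle\widehat\Psi-\Psi^*,X_i\rangle$. By (1), $\mathcal L(w)\le k(\|\Psi^*\|^2-\|\widehat\Psi\|^2)$. Lemma 1 gives
$$H(w)+k\|\widehat\Psi\|^2\le C(\zeta+k).$$
Hence $|w|_\infty\le C(1+\zeta/k)^{1/2}$, and
$$|w|^2\le(1+|w|_\infty)H(w)\le Ck(1+\zeta/k)^{3/2}.$$
Here $D\asymp k$, so $\mathbb E|w-b|^2\le Ck$. This proves (ii).

### 5.1 Proof of lemma 1

By (H.3), the errors have exponential tails and $f$ is bounded below near zero. The function $\bar l(t)=\mathbb E\{l(\epsilon_1-t)-l(\epsilon_1)\}$ is convex and Lipschitz, with $\bar l'(0)=0$. Its second derivative $2f*\lambda$ is bounded, and is bounded below near zero, uniformly in $\delta$. Thus $cH\le\bar l\le CH$, and
$$cH(w)-Cn\beta^2\le\mathbb E\mathcal L(w)\le CH(w)+Cn\beta^2 .$$
Replacing $\epsilon_i$ by an independent copy $\epsilon_i'$ changes the $i$-th term of $\mathcal L(w)$ by at most $4\min(|w_i|,|\epsilon_i-\epsilon_i'|)$. By symmetrization, for small $\gamma>0$,
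$$\log\mathbb E\exp\{\pm\gamma(\mathcal L(w)-\mathbb E\mathcal L(w))\}\le C\gamma^2H(w).$$
Fixing $\gamma$ small enough, we obtain constants $0<a\le s$ with
$$\log\mathbb E\exp\{-\gamma\mathcal L(w)\}\le Cn\beta^2-2aH(w),\qquad \log\mathbb E\exp\{\gamma\mathcal L(w)\}\le Cn\beta^2+sH(w).\tag{3}$$

Let $Q(t)=\int_V\exp\{-tH(w)\}\,dw$. For $x\ge1$ we have $H(w)/x\ge H(w/x)$, and therefore $Q(t/x)\le x^dQ(t)$. Let $\mu$ be the symmetric probability on $V$ with density $\exp(-2sH)/Q(2s)$, and put
$$M=\frac1{Q(2s)}\int_V\exp\{aH(w)-\gamma\mathcal L(w)\}\,dw,\qquad\overline{\mathcal L}=\int\mathcal L\,d\mu .$$
By (3) and Jensen's inequality, both $\mathbb EM$ and $\mathbb E\exp(\gamma\overline{\mathcal L})$ are at most $\exp(CD)$.

For any $w\in V$, a change of variables, convexity and Jensen's inequality give
$$2^dM\ge\int\exp\Big\{aH\Big(\frac{w+w'}2\Big)-\gamma\mathcal L\Big(\frac{w+w'}2\Big)\Big\}\mu(dw')\ge\exp\Big\{aH\Big(\frac w2\Big)-\frac\gamma2\mathcal L(w)-\frac\gamma2\overline{\mathcal L}\Big\}.$$
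The stated inequality follows with $\zeta=(4/a)\{\log(2^dM)+\gamma\overline{\mathcal L}/2\}$. Taking $w=0$ shows that $\zeta\ge0$. The exponential moment follows from the Cauchy–Schwarz inequality.

### 5.2 Proof of lemma 2

Put $c_0=1/(16K)$. If $\beta>c_0$, then $D\le Cn\beta^2$ and (2) suffices. We assume from now on that $\beta\le c_0$.

Let $\Pi$ be the orthogonal projection on $V$, so that $\sum_i\Pi_{ii}\le d$. Put
$$r=y-h,\qquad R=d+\mathbb E|h|^2<\infty,\qquad N(x)=\min_{w\in V}\sum_il(x_i-w_i).$$
The function $N$ is convex and even. We write $I$ for mutual information. For $\tau>0$, let $h^\tau=h+\tau\Pi g$, where $g$ is a standard Gaussian vector, drawn independently of everything else at each use. We need three preliminary lemmas, proved in sections 5.5 to 5.7.

**Lemma 5.** *(i) We have $I(h^\tau;\epsilon)\le\frac d2\log\big(1+\frac R{d\tau^2}\big)\le\frac R{2\tau^2}$.*

*(ii) Let $\Xi$ be a random element, and let each set $E_i\subset\mathbb R$ depend measurably on $(\Xi,\epsilon_1,\dots,\epsilon_{i-1})$. Then*
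$$\mathbb E\,\#\{i:\epsilon_i\in E_i\}\le2\,\mathbb E\sum_i\int_{E_i}f+I(\Xi;\epsilon).$$

*(iii) If the $E_i$ are deterministic and $\int_{E_i}f\le\omega\le1$, then*
$$\mathbb E\,\#\{i:\epsilon_i\in E_i,\ |h_i|\ge c_0\}\le C\sqrt\omega\,R .$$

**Lemma 6.** *Fix $J\subset\{1,\dots,n\}$, $\xi\in\mathbb R$ and $0<t\le1$, and let $M=\#\{i\in J:|r_i-\xi|\le t\}$. Then*
$$(\mathbb EM^2)^{1/2}\le C\min\big\{d+|J|\sqrt t,\ \ d\log(2/t)+|J|t\big\}.$$

In particular, the variable $Z=\beta\int\#\{i:|r_i-\xi|\le16\beta\}\,\lambda(d\xi)$ satisfies
$$\mathbb EZ^2\le C(n^2\beta^4+d^2\beta).\tag{4}$$

The next lemma is the central one. It bounds the decrease of the criterion under a shift that carries little information about the errors.

**Lemma 7.** *Let $e$ be a random vector of $\mathbb R^n$ with finitely many values and $I(e;\epsilon)\le u$.*

*(i) Let $0<\omega\le c_0/5$ with $\omega\ge\delta$. There are numbers $a_T\ge0$, indexed by the powers of two $T\le\omega^{10}$ and not depending on $e$, such that $\sum_Ta_T\le Cd$ and, for each $T$,*
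$$\mathbb E\{N(y)-N(y-e)\}\le C\Big\{\frac uT+Ta_T+T\sqrt\omega\,R+\mathbb E(Z1_{e\ne0})\Big\}.$$
*The constants do not depend on $\omega$.*

*(ii) If $\delta>0$, the left side is at most $C\{u/\delta+\mathbb E(Z1_{e\ne0})\}$.*

Let $\Lambda_0$ be a large constant of the form $2^{2^j}$, to be fixed at the end. Let $L\ge\Lambda_0$ be a power of two. We first build a shift that records the errors of size at least $L$.

Put $\bar h_i=h_i$ if $\Pi_{ii}>L^{-4}$, and $\bar h_i=h_i^{\tau}$ with $\tau=L^2$ otherwise. Define
$$e_i=-\frac L4\,\mathrm{sign}(\bar h_i)\,1_{|\bar h_i|\ge3L/4},\qquad S=\#\{i:e_i\ne0\}.$$
The vector $e$ is determined by $h^\tau$ and by its at most $dL^4$ coordinates with $\Pi_{ii}>L^{-4}$. If $p_i=P(e_i\ne0)$, the entropy of $e_i$ is at most $p_i\log(6/p_i)\le p_i\log(6L^8)+L^{-8}$. By lemma 5 (i),
$$I(e;\epsilon)\le C\log L\;\mathbb ES+2R/L^4.\tag{5}$$

Call $i$ *bad* if $|\bar h_i-h_i|>L/4$, or if $|y_i|>L/4$ and $|h_i|\ge L/2$. Let $S'$ be the number of bad indices. When $\Pi_{ii}\le L^{-4}$, the first event has probability at most $2L^4\Pi_{ii}\exp(-L^2/32)$, because $\exp(-a/x)\le x\exp(-a)$ for $0<x\le1\le a$. Otherwise it is empty. Lemma 5 (iii), with $\omega=C\exp(-cL)$, handles the second event. Hence $\mathbb ES'\le R/L^4$ if $\Lambda_0$ is large.

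If $e_i\ne0$ and $i$ is not bad, then $r_i$ has the sign of $e_i$ and $|r_i|\ge L/4$. Since $0\le l(t)-|t|\le\delta/2$, we get $l(r_i)-l(r_i-e_i)\ge L/8$. For a bad index this difference is at least $-L/4$. As $N(y-e)\le\sum_il(r_i-e_i)$,
$$N(y)-N(y-e)\ge\frac L8(S-3S'),\qquad\#\{i:|h_i|\ge L\}\le S+S'.\tag{6}$$
We also note that, for any $c_1>0$,
$$Z1_{e\ne0}\le c_1LS+Z1_{Z>c_1L}.\tag{7}$$

Now group the values of $L$ into blocks $\Lambda\le L<\Lambda^2$, with $\Lambda=\Lambda_0,\Lambda_0^2,\Lambda_0^4,\dots$ If $\Lambda\le\delta^{-2}$, apply lemma 7 (i) with
$$\omega=\Lambda^{-1/20},\qquad T=C_2\log_2\Lambda/L,$$
where $C_2$ is a fixed power of two. Choose $C_2$ large and $c_1$ small, so that the terms in $\mathbb ES$ coming from (5) and (7) total at most $L\,\mathbb ES/16$. The conditions of lemma 7 then hold for $\Lambda_0$ large, and (6) gives
$$L^2\,\mathbb E\#\{i:|h_i|\ge L\}\le C\Big\{(a_T+\Lambda^{-1/40}R)\log\Lambda+\frac R{L^2}+L\,\mathbb E(Z1_{Z>c_1L})\Big\}.\tag{8}$$
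If $\Lambda>\delta^{-2}$, then $1/\delta\le\sqrt L$. Lemma 7 (ii) then gives (8) without its first term.

Within a block, $\omega$ is fixed and distinct values of $L$ give distinct values of $T$. The corresponding $a_T$ therefore sum to at most $Cd$. Also, $\sum_LL\,\mathbb E(Z1_{Z>c_1L})\le C\,\mathbb EZ^2$.

The coordinates with $|h_i|<\Lambda_0$ contribute at most $\Lambda_0\zeta$ to $|h|^2$. Those with $|h_i|>C_3D$ contribute at most $\zeta^21_{\zeta>C_3D}$, which has bounded expectation if $C_3$ is large. Summing (8) over $\Lambda_0\le L\le C_3D$, we obtain
$$R\le C\Lambda_0D+Cd\sum_{\Lambda\le\min(C_3D,\,\delta^{-2})}\log\Lambda+CR\sum_{\Lambda\ge\Lambda_0}\Lambda^{-1/40}\log^2\Lambda+C\,\mathbb EZ^2,$$
where $C$ does not depend on $\Lambda_0$. Fix $\Lambda_0$ so that the third term is at most $R/2$. The numbers $\log\Lambda$ form a geometric sequence and $d\log(D/d)\le n\beta^2$, so the second term is at most $C\{\varphi(d)+n\beta^2\}$. The lemma follows from (4) and $n\beta^2\le1+n^2\beta^4$.

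### 5.3 Proof of lemma 3

Each design below has at most $d$ rows and $d$ columns, and is completed by zeros. The identity matrix gives $\mathbb E|\mathbf A\widehat\theta|^2=d\,\mathbb E\epsilon_1^2$. We may therefore assume that $\varphi(d)/d$ is large.

*Asymmetric case.* For an integer $M$ with $M\alpha\notin\mathbb Z$, let $\mu_M$ be the mean of the order statistic of rank $\lceil M\alpha\rceil$ among $M$ errors. We claim that some $\mu_M$ is nonzero. If $\alpha\ne1/2$, this holds because $\mu_1\ne\mu_2$. If $\alpha=1/2$, then $\mu_{2j+1}$ is a positive multiple of
$$\int_0^{1/2}\{F^{-1}(t)+F^{-1}(1-t)\}\,\{t(1-t)\}^j\,dt .$$
Polynomials in $t(1-t)$ are dense in $C([0,1/2])$, so these integrals all vanish only if the law is symmetric.

Fix such an $M$ and $0<\gamma<\mathrm{dist}(M\alpha,\mathbb Z)$. Take $d'=\lfloor(d-1)/M\rfloor$ parameters. Observe each $\theta_j$ in $M$ rows, and observe $\gamma\sum_j\theta_j$ in one further row. The criterion of group $j$ has slopes $2(i-M\alpha)$, $0\le i\le M$, while the loss of the last row is $2\gamma$-Lipschitz in $\theta_j$. Hence $\widehat\theta_j$ is the order statistic above, computed in its group. The last fitted value has mean $\gamma d'\mu_M$, so its second moment is at least $cd^2$.

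*Symmetric case.* Let $d_0=\lfloor\min(d,1/\delta)\rfloor$, which we may assume large. We construct a block with at most $d_0$ rows and columns in which, with probability at least $1/2$, every minimizer has a fitted value of size at least $c\sqrt{d_0\log d_0}$. A block diagonal matrix with $\lfloor d/d_0\rfloor$ such blocks then proves the lemma.

Let $m$ be the largest odd integer with $2^m\le d_0^{1/4}$, and put
$$M=\lfloor d_0/(2m)\rfloor,\qquad\eta=m^{-2},\qquad w=m/2,\qquad w'=w+\eta(m-1).$$
Let $\Sigma$ be the matrix whose columns are the $2^{m-1}$ vectors of $\{-1,1\}^m$ with first entry $1$. The parameters are $t\in\mathbb R^{m\times M}$ and $z,z'\in\mathbb R^{2^{m-1}}$. Writing $\bar t\in\mathbb R^m$ for the row sums of $t$, the block is the linear map
$$(t,z,z')\longmapsto\Big(t,\ \ \frac w3z,\ \ \frac{w'}3z',\ \ \frac13(\bar t-\Sigma z-\Sigma z'),\ \ \frac13(\bar t-\eta\Sigma z')\Big).$$
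It has $mM+2^m+2m\le d_0$ rows. Denote the five groups of errors by $\epsilon^{(0)},\dots,\epsilon^{(4)}$, and substitute
$$t=\epsilon^{(0)}+s,\qquad z=3\epsilon^{(1)}/w+x,\qquad z'=3\epsilon^{(2)}/w'+x'.$$
Three times the sum of absolute residuals becomes
$$3|s|_1+w|x|_1+w'|x'|_1+|G+\bar s-\Sigma x-\Sigma x'|_1+|G'+\bar s-\eta\Sigma x'|_1,\tag{9}$$
where $G$ and $G'$ depend only on the errors. They differ from $\bar\epsilon^{(0)}$ by $O_P(2^m)=o_P(\eta\sqrt M)$ in supremum norm.

Expression (9) is smallest at $s=0$; call its value there $\Phi(x,x')$. Since $0\le l(t)-|t|\le\delta/2$ and $d_0\delta\le1$, every minimizer for the loss $l$ satisfies
$$\Phi(x,x')\le\min\Phi+3/2.\tag{10}$$

Let $\chi$ be the median of $|G_1|,\dots,|G_m|$. The coordinates of $\bar\epsilon^{(0)}$ are independent sums of $M$ errors. By the Berry–Esseen theorem, with probability tending to one as $d_0\to\infty$, their absolute values all exceed $m^{-3/2}\sqrt M$ and have a median of order $\sqrt M$. Hence, with probability tending to one, $G$ and $G'$ have a common sign vector $\sigma$, and
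$$\chi\ge c\sqrt M,\qquad\eta\chi\le\min_j|G'_j| .$$
We work on this event.

The function $a\mapsto w|a|_\infty+|G-a|_1$ is minimized by the vector $a^*$ obtained by clipping $G$ to $[-\chi,\chi]$. Put $\Phi_0=w\chi+|G-a^*|_1+|G'|_1$. Let $x'_*$ be the coordinate of $x'$ attached to the column $\pm\sigma$ of $\Sigma$. Every other column has inner product at most $m-2$ with $\sigma$, in absolute value. Using
$$|x|_1+|x'|_1\ge|\Sigma x+\Sigma x'|_\infty,\qquad|G'-\eta\Sigma x'|_1\ge|G'|_1-\eta\,\sigma^\top\Sigma x',$$
we obtain, for all $x,x'$,
$$\Phi(x,x')\ge\Phi_0-\eta|x'_*| .\tag{11}$$

Conversely, choose $x'$ with one nonzero coordinate so that $\Sigma x'=\chi\sigma/2$. Since $|a^*-\chi\sigma/2|_\infty\le\chi/2$ and a cube is the convex hull of its vertices, there is an $x$ with $\Sigma x=a^*-\chi\sigma/2$ and $|x|_1\le\chi/2$. For this pair, $\Phi\le\Phi_0-\eta\chi/2$.

By (10) and (11), every minimizer therefore has $|x'_*|\ge\chi/2-3/(2\eta)\ge c\sqrt M$. The corresponding fitted value is $w'x'_*/3+O_P(2^m)$. Its size is at least $cm\sqrt M\ge c\sqrt{d_0\log d_0}$ with probability tending to one, as required.

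### 5.4 Proof of lemma 4

Take $2d$ disjoint translates of a smooth bump of width $1/(2d)$ and height $cd^{-p}$. All their signed sums satisfy (H.2). The bumps are orthogonal and $\mathbb S_k$ has dimension $d$. With random signs, the expected squared distance of the sum to $\mathbb S_k$ is therefore at least half its squared norm. Some $\Psi$ thus has $\|\Psi-\Psi^*\|\asymp k^{-p}$.

Let $\phi$ be the unit vector in the direction of $\Psi-\Psi^*$, and let $\beta=C_0\|\Psi-\Psi^*\|/2$. For $0<\eta\le1$, put
$$X_i=\frac{C_0}2(\phi+\eta)\quad(i<n),\qquad X_n=\frac{C_0}2 .$$
Since $\phi$ is orthogonal to $\mathbb S_k$, the error $t=\langle\widehat\Psi-\Psi,X_n\rangle$ minimizes over $\mathbb R$ the convex function
$$\sum_{i<n}l(\epsilon_i+\beta-\eta t)+l(\epsilon_n-t).$$
Its derivative at $t_0=\beta/(2\eta)$ is almost surely at most $2-\eta\sum_{i<n}l'(\epsilon_i+\beta/2)$. The summands are bounded and have mean at least $c\beta$. If $n\beta^2$ is large, Chebyshev's inequality shows that their sum exceeds $c_2n\beta$ with probability at least $1/2$.

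Take $\eta=3/(c_2n\beta)$, which is then at most one. On this event the derivative is negative, so $t\ge t_0=c_2n\beta^2/6$. Thus $\mathbb Et^2/n\ge cn\beta^4$.

### 5.5 Proof of lemma 5

Given $\epsilon$, the vector $h^\tau$ is Gaussian on $V$ with covariance $\tau^2$ times the identity. Also $\mathbb E|h^\tau|^2\le R+\tau^2\dim V$. Part (i) follows because Gaussian laws maximize entropy for a given second moment, and $x\log(1+a/x)$ increases with $x$.

For (ii), let $\Theta=\#\{i:\epsilon_i\in E_i\}-2\sum_i\int_{E_i}f$. Under the product of the laws of $\Xi$ and $\epsilon$, successive conditioning gives $\mathbb E\exp\Theta\le1$. By the variational formula for relative entropy, $\mathbb E\Theta\le I(\Xi;\epsilon)$ under the joint law.

For (iii), if $|h_i|\ge c_0$, then $|h_i^\tau|\ge c_0$ with conditional probability at least $1/2$. Apply (ii) with $\Xi=h^\tau$, replacing $E_i$ by the empty set when $|h_i^\tau|<c_0$. The expectation in (iii) is at most
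$$4\omega c_0^{-2}(R+\tau^2d)+R/\tau^2 .$$
It remains to take $\tau^2=\omega^{-1/2}$.

### 5.6 Proof of lemma 6

We may assume $2Kt\le1$, since $M\le|J|$. Suppose that $M\ge j\ge d$. Then for some $J'\subset J$ of size $j$, the constraints $|y_i-\xi-w_i|\le t$, $i\in J'$, define a nonempty bounded polytope in the projection of $V$ on $\mathbb R^{J'}$.

A vertex of this polytope is determined by at most $d$ linearly independent equations $w_i=y_i-\xi\pm t$. There are at most $3^j$ choices of these equations. Given the errors that appear in them, the other constraints hold independently, each with probability at most $2Kt$. Hence
$$P(M\ge j)\le(9|J|/j)^j(2Kt)^{j-d}.$$
This is at most $2^{-j}$ when $j\ge C(d+|J|\sqrt t)$, and also when $j\ge C(d\log(2/t)+|J|t)$. Summing the tails proves the lemma.

### 5.7 Proof of lemma 7

We construct a second error vector that is close to $-\epsilon$ and has the same joint law with $e$ as $\epsilon$ has. We then bound the defect of convexity of $N$ between the two.

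*Step 1: the coupling.* Talagrand (1996) proved that if $F$ is the two-sided exponential law, then every distribution function $G$ satisfies
$$\int_0^1H\big(G^{-1}(t)-F^{-1}(t)\big)\,dt\le C\,\mathrm{KL}(G\|F),\tag{12}$$
where KL denotes relative entropy. Under (H.3), our $F$ is the image of that law by an increasing $K$-Lipschitz map, so it also satisfies (12).

Let $G_i(\cdot\,|\,e,\epsilon_{<i})$ be the conditional distribution function of $\epsilon_i$ given $e$ and $\epsilon_{<i}=(\epsilon_1,\dots,\epsilon_{i-1})$. Let $\kappa_i(e,\epsilon_{<i})$ be its relative entropy with respect to $F$. By the chain rule, $\sum_i\mathbb E\kappa_i\le u$.

The variables $U_i=G_i(\epsilon_i\,|\,e,\epsilon_{<i})$ are independent, uniform, and independent of $e$. Define recursively
$$\epsilon_i^*=G_i^{-1}(1-U_i\,|\,e,\epsilon^*_{<i}),\qquad v=\epsilon+\epsilon^* .$$
Then $(e,\epsilon^*)$ has the law of $(e,\epsilon)$. By symmetry $F^{-1}(U_i)+F^{-1}(1-U_i)=0$, so (12) gives
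$$\mathbb EH(v)\le Cu.\tag{13}$$
Put $\gamma_i=\{\kappa_i(e,\epsilon_{<i})/2\}^{1/2}+\{\kappa_i(e,\epsilon^*_{<i})/2\}^{1/2}$. This is a function of $(e,\epsilon_{<i})$, and Pinsker's inequality gives
$$|F(\epsilon_i)-F(-\epsilon_i^*)|\le\gamma_i,\qquad\mathbb E\sum_i\gamma_i^2\le2u.\tag{14}$$

Let $y^*=\epsilon^*+b$ and $y'=-y^*$, so that $y-y'=v+2b$. Since $N$ is convex and even,
$$\{N(y)-N(y-e)\}+\{N(y^*)-N(y^*-e)\}\le\Gamma\,1_{e\ne0},\tag{15}$$
where $\Gamma=N(y)+N(y')-2N((y+y')/2)$. The two terms on the left have the same expectation.

*Step 2: smoothing the dual problem.* We integrate over $\{1,\dots,n\}\times[-\delta,\delta]$, with counting measure times $\lambda$, and regard vectors as functions that do not depend on $\xi$. Let $\mathcal S$ be the set of functions $s$ with $|s|\le1$ and $\int sw=0$ for all $w\in V$. It is convex and weakly compact in $L^2$, and by duality
$$N(x)=\max_{s\in\mathcal S}\int s\,(x-\xi).$$
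Let $J=\{i:\Pi_{ii}>\omega^5\}$, so that $|J|\le d\omega^{-5}$. Define
$$N_T(x)=\max_{s\in\mathcal S}\Big\{\int s\,(x-\xi)+\frac T2\int_J(1-s^2)\Big\},\qquad\Delta_T=N-2N_T+N_{2T}.$$
These functions are even, as the substitution $s(i,\xi)\mapsto-s(i,-\xi)$ shows. If $s$ attains $N_T(x)$, using it as a candidate for $N_{2T}(x)$ gives
$$0\le N(x)-\int s\,(x-\xi)\le\Delta_T(x).\tag{16}$$

Put $a_T=\mathbb E\Delta_T(y)/T$ and $Q_T=\{N_T(y)-N(y)\}/T\ge0$. Then $\Delta_T(y)/T=2(Q_{2T}-Q_T)$, so the sum over powers of two telescopes. Moreover,
$$TQ_T=\max_{s\in\mathcal S}\int\Big\{s\,(r-\xi)-|r-\xi|+\frac T2(1-s^2)1_J\Big\}.$$
The integrand is at most $T/2$, and is nonpositive unless $i\in J$ and $|r_i-\xi|<T$. By lemma 6,
$$\sum_{T\le\omega^{10}}a_T\le\int\mathbb E\#\{i\in J:|r_i-\xi|\le2\omega^{10}\}\,\lambda(d\xi)\le C(d+|J|\omega^5)\le Cd .$$

*Step 3: a pointwise bound for $\Gamma$.* Let $s$ and $s'$ attain $N_T(y)$ and $N_T(y')$. Put $\mu=s-s'$, $\bar s=(s+s')/2$, and
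$$A=\int\mu\,(y-y'),\qquad B=N(y)-\int\bar s\,(y-\xi),\qquad B'=N(y')-\int\bar s\,(y'-\xi).$$
Subtracting the first-order conditions for $s$ and $s'$ gives $A\ge T\int_J\mu^2$. Since $\bar s\in\mathcal S$, we have $B,B'\ge0$. With $\Delta=\Delta_T(y)+\Delta_T(y')$, (16) gives
$$\Gamma\le B+B'\le\Delta+A/2.\tag{17}$$
Also $|\bar s|+|\mu|/2\le1$, so
$$B=\int\{|r-\xi|-\bar s\,(r-\xi)\}\ge\frac12\int|r-\xi|\,|\mu| .\tag{18}$$

We bound $A=\int\mu v+2\int\mu b$ by splitting the domain.

- Where $|v_i|\ge T$, we have $|\mu v|\le2H(v_i)/T$.
- Where $|v_i|<T$ and $i\in J$, we have $|\mu v|\le T\mu^2/4+H(v_i)/T$.
- Where $|r_i-\xi|>8|v_i|$, we have $|\mu v|\le|r-\xi||\mu|/8$.

The rest of the domain contributes at most $2W$ to $\int\mu v$, where
$$W=\int\sum_{i\notin J}|v_i|\,1\{|v_i|<T,\ |r_i-\xi|\le8|v_i|\}\,\lambda(d\xi).$$
Splitting at $|r_i-\xi|=16\beta$ and using (18), we also get $2\int\mu b\le B/4+4Z$. Altogether,
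$$A\le A/4+B/2+2H(v)/T+2W+4Z .$$
Substituting $B\le\Delta+A/2$ and returning to (17), we obtain
$$\Gamma\le\tfrac32\Delta+2H(v)/T+2W+4Z.\tag{19}$$

For part (ii), take instead $s=\mathrm{sign}(r-\xi)$ and $s'=\mathrm{sign}(r'-\xi)$, where $r'$ is an optimal residual vector for $y'$. These belong to $\mathcal S$ and attain $N(y)$ and $N(y')$, so (17) holds with $\Delta=0$, and (18) is unchanged. Put $\psi_i=l'(r_i)-l'(r_i')$. Since $l'$ is nondecreasing and $1/\delta$-Lipschitz,
$$A=\sum_i\psi_i(r_i-r'_i)\ge\delta|\psi|^2,\qquad\int\mu v=\sum_i\psi_iv_i\le A/4+2H(v)/\delta .$$
The same calculation gives $\Gamma\le2H(v)/\delta+4Z$. With (13) and (15), this proves (ii).

*Step 4: the indices of small leverage.* We have $\mathbb E\Delta=2Ta_T$. By (13), (15) and (19), part (i) will follow from
$$\mathbb EW\le C(u/T+T\sqrt\omega\,R).\tag{20}$$
Fix $\xi$ with $|\xi|\le\delta$, and consider the indices that contribute to the sum defining $W$.

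Suppose first that $\min(F,1-F)(\epsilon_i)<\omega$. Then $|\epsilon_i|\ge4c_0$, and hence
$$|h_i|\ge4c_0-\beta-\delta-8T\ge c_0 .$$
By lemma 5 (iii), these indices contribute at most $CT\sqrt\omega\,R$ in expectation.

Every other contributing index satisfies
$$|v_i|\le t_i:=\min(T,\,2K\gamma_i/\omega).$$
This is clear if $\gamma_i>\omega/2$. Otherwise (14) and (H.3) show that $f\ge\omega/(2K)$ between $\epsilon_i$ and $-\epsilon_i^*$, and the bound follows from (14).

For $j\ge0$, put
$$J_j=\{i\notin J:2^{-j-1}T<t_i\le2^{-j}T\},\qquad\eta_j=2^{-j}\omega^2\ge2^{-j}T .$$
The remaining contribution is at most $\sum_j2^{-j}TM_j$, where $M_j=\#\{i\in J_j:|r_i-\xi|\le8\eta_j\}$.

Take $\tau=\eta_j\omega^{-5/2}$. For $i\notin J$, the variable $h_i^\tau-h_i$ is Gaussian with variance at most $\eta_j^2$. Thus
$$\mathbb EM_j\le2\,\mathbb E\#\{i\in J_j:|y_i-\xi-h_i^\tau|\le9\eta_j\}.$$
Membership of $i$ in $J_j$ depends only on $(e,\epsilon_{<i})$, so lemma 5 (ii) applies with $\Xi=(e,h^\tau)$. Since $e$ and $h^\tau$ are independent given $\epsilon$, we have $I(\Xi;\epsilon)\le u+I(h^\tau;\epsilon)$. With $a=\omega^{5/2}\sqrt{R/d}$, this gives
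$$\mathbb EM_j\le C\big\{\eta_j\,\mathbb E|J_j|+u+d\log(1+a^2/\eta_j^2)\big\}.$$

Multiply by $2^{-j}T$ and sum over $j$. By (14), the first terms total at most
$$C\omega^2T^{-1}\,\mathbb E\sum_it_i^2\le Cu/T .$$
The second terms total at most $CTu\le Cu/T$. The third terms total at most
$$CT\omega^{-2}d\int_0^\infty\log(1+a^2/x^2)\,dx=C\pi T\omega^{-2}da\le CT\sqrt\omega\,R .$$
This proves (20) and completes the proof of lemma 7.
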